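# Worst-Case Real-Time $L_1$-Minimization with a Gaussian Matrix Ends at the Recovery Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Neural networks for basis pursuit (BP) are built in the hope that parallel hardware makes the solution time independent of the dimension and the denseness of the signal. We determine when this is so, in the worst case over signals of norm at most $\sqrt n$, for an $m\times n$ Gaussian matrix with $m/n\to\alpha\in(0,1)$. Let $k^*$ be the largest sparsity at which BP recovers every signal, and fix $\delta>0$. The following holds with probability tending to one. For signals with at most $k^*-\delta n$ nonzero entries, the improved LPNN-LCA network reaches any fixed root-mean-square accuracy in a time independent of $n$. If $k^*+\delta n$ nonzero entries are allowed, it needs time $2^{n^{1/7}}$ to approximate the BP solution to a small fixed accuracy. Moreover, every polynomial-size feedforward network then needs polynomial depth, even with arbitrary real weights, multiplications and divisions. These lower bounds follow from a simulation theorem. For any prescribed normalized ReLU network with at most $n^{1/7}$ neurons, the BP solution map reproduces that network on an affine family of such signals.

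## I. Introduction

Many tasks in imaging, communication and data analysis ask for a sparse vector $x\in\mathbb R^n$ with $\Phi x=b$, where $\Phi\in\mathbb R^{m\times n}$ and $m<n$. The standard convex model is basis pursuit (BP):

$$\hat x(b)=\arg\min\|x\|_1\quad\text{s.t.}\quad\Phi x=b.\tag{1}$$

Two kinds of parallel solvers have been developed for (1) and its relatives. Analog networks include the locally competitive algorithm (LCA) [2] and its combination with the Lagrange programming neural network (LPNN) [3]. Feedforward networks unroll an iteration into layers, often with learned weights [4]. Wang, Feng and Leung [1] proposed an improved LPNN-LCA network and studied its global convergence. Their aim was a real-time solver whose parallel architecture removes the effect of dimension and denseness. This paper asks when any architecture can achieve that aim.

Earlier work leaves the question open in three ways.

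(i) The positive results rely on conditions under which sparse recovery works. This is true of the rate bounds for the LCA [5], [6] and of the work linking recovery to fast computation [7]–[9].

(ii) The negative results use specially designed matrices. Examples are the P-hardness of linear programming [10], the parallel lower bounds of Mulmuley [11], and the exponentially long Lasso paths of Mairal and Yu [12]. Gaussian randomness removes such long paths when the objectives are fixed in advance [13].

(iii) For ReLU networks, one hidden layer cannot recover sparse signals, while two can do so approximately [14]. This does not decide whether small networks of bounded depth can solve (1).

We answer the question for Gaussian matrices with $m$ proportional to $n$, in the worst case over $k$-sparse signals of norm at most $\sqrt n$. The answer changes at the *recovery limit* $k^*$, the largest sparsity at which BP recovers every signal. For a sufficiently small fixed accuracy, Theorems 2 and 3 give the following bounds with probability tending to one.

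| Resource | $k\le k^*-\delta n$ | $k\ge k^*+\delta n$ |
|---|---|---|
| Settling time of the network of [1] | $O(1)$ | at least $2^{n^{1/7}}$ |
| Depth of polynomial-size thresholding networks | $O(1)$ | $\Omega(n^{1/7}/\log n)$ |
| Depth when multiplication and division are allowed | $O(1)$ | $\Omega(n^{1/14}/\sqrt{\log n})$ |

The upper bounds use known techniques. The lower bounds need no complexity assumption, and we know of no earlier published depth bound of this kind for BP with a random matrix. They follow from our main result, Theorem 1: just above $k^*$, BP with a random matrix simulates any prescribed small ReLU network. The matrix is not modified. The whole program is selected by the choice of $b$.

The proof finds exponentially many well-separated faces of the dual polytope. It then shows that a few independent columns cut a prescribed linear program out of one of these faces, with exponentially small error.

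Several ingredients are borrowed. Encoding a circuit as a linear program goes back to [10]. Obtaining nondegeneracy from random right-hand sides follows Kelner and Spielman [15]. Hitting an exponentially small target by a second moment argument is familiar from number partitioning [16], and the conclusion resembles the strong lottery ticket theorem [17]. Counting oscillations to bound depth follows [11] and Telgarsky [18].

Section II defines the solvers and collects facts about Gaussian matrices. Section III proves the simulation theorem. Section IV derives the bounds in the table, and Section V concludes.

## II. Background

### A. Notation

The entries of $\Phi$ are independent $N(0,1/m)$ variables, and $m/n\to\alpha\in(0,1)$. We fix $\delta>0$. Constants $c,C>0$ depend only on $\alpha$ and $\delta$ and may change between lines. We take $n$ large, and "w.h.p." means with probability tending to one.

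The columns of $\Phi$ are $\phi_j$, and $\Phi_S$ consists of those indexed by $S$. The Euclidean and operator norms are written $\|\cdot\|$, and $y^\pm$ are the positive and negative parts of $y$. Throughout,

$$q=\lfloor n^{1/7}\rfloor,\qquad d=4q.$$

Almost surely, any $m$ columns are independent. Also, no $m+1$ equations $\phi_j^T\lambda=s_j$ with $s_j\in\{0,\pm1\}$, not all zero, have a common solution. By complementary slackness, (1) therefore has a unique solution for every $b$.

Let $k^*$ be the largest $k$ such that $\hat x(\Phi x_0)=x_0$ for all $k$-sparse $x_0$. By the null space property [19, Theorem 4.5], $k\le k^*$ holds exactly when the $k$ largest entries of every nonzero $v\in\ker\Phi$ carry less than half of $\|v\|_1$. W.h.p. $k^*$ is proportional to $n$ [20]. Define

$$\mathcal S_k=\{x_0:\|x_0\|_0\le k,\ \|x_0\|\le\sqrt n\}.$$

A solver has *accuracy $\varepsilon$ on $\mathcal S_k$* if its output is within $\varepsilon\sqrt n$ of $\hat x(b)$ for every $b\in\Phi\mathcal S_k$.

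### B. The Improved LPNN-LCA Framework

The network of [1] has state $(u,\lambda)$, output $x_i=\operatorname{sign}(u_i)(|u_i|-1)^+$, and dynamics

$$\dot u=M,\quad\dot\lambda=N+\Phi M,\qquad M=-(g+\Phi^T\lambda),\quad N=\Phi x-b,\tag{2}$$

where $g=u-x\in\partial\|x\|_1$. We start it from $(u,\lambda)=0$.

Let $\Delta$ denote differences between two trajectories, possibly with different inputs. Substituting $\Delta u=\Delta x+\Delta g$, as in the Lyapunov computation of [1], gives

$$\frac12\frac{d}{dt}\|\Delta(u,\lambda)\|^2=-\|\Delta M\|^2-\Delta x^T\Delta g-\Delta\lambda^T\Delta b,\tag{3}$$

and $\Delta x^T\Delta g\ge0$.

### C. Feedforward Solvers

A feedforward solver has $W$ nodes in $L$ layers. Each node applies a scalar function to an affine function of $b$ and of the nodes in earlier layers. The output is affine in $b$ and the nodes. All coefficients are real and may depend on $\Phi$ in any way.

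Each scalar function is specified on at most three intervals that partition $\mathbb R$. An interval may be a single point, and discontinuities are allowed.

- In a *thresholding solver*, the function is affine on each interval. This covers ReLU, sign, and soft and hard thresholds.
- In an *arithmetic solver*, it is a ratio of polynomials of degree at most two, with no pole in the interval. This adds multiplication and division.

### D. Gaussian Matrices

A $p\times r$ standard Gaussian matrix with $p\ge r\ge2$ satisfies [21, Proposition A.3]

$$\Pr\Big\{\sigma_{\min}\le t\,\frac{p-r+1}{e\sqrt p}\Big\}\le t^{p-r+1}\qquad(t>0).\tag{4}$$

**Lemma 1**: *Fix $0<\beta<\min(\alpha,1-\alpha)/2$. There is $\eta=\eta(\alpha,\beta)>0$ such that w.h.p. the following hold.*

*(a) $\|\Phi\|\le C$, and all column norms are $1+o(1)$.*

*(b) If $|T|\ge m+\beta n$ and $s,s'\in\{0,\pm1\}^T$, then $\operatorname{dist}(\Phi_T^Tv,\operatorname{span}(s,s'))\ge\eta\|v\|$ for all $v$. In particular, $\Phi_T$ has a right inverse of norm at most $1/\eta$.*

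*(c) If $\|\Phi h\|\le\eta\|h\|$, then at least $m-\beta n$ entries satisfy $|h_i|\ge\eta\|h\|/\sqrt n$, and $\|h\|_1\ge\eta\sqrt n\|h\|$.*

Proof: Part (a) is standard. For (b), project $\Phi_T^T$ onto a subspace of dimension $|T|-2$ orthogonal to $s$ and $s'$. Apply (4) with a small constant $t$, and take a union bound over at most $18^n$ choices.

The same argument gives $\sigma_{\min}(\Phi_T)\ge\eta_0>0$ whenever $|T|\le m-\beta n$. Let $T=\{i:|h_i|\ge\eta_1\|h\|/\sqrt n\}$. If $|T|<m-\beta n$, then

$$\|\Phi h\|\ge(\eta_0(1-\eta_1)-C\eta_1)\|h\|>\eta_1\|h\|$$

for small $\eta_1$. This proves (c) for any $\eta\le\alpha\eta_1/3$. $\blacksquare$

From now on, $\beta=\min\{\delta/8,\alpha/3,(1-\alpha)/3\}$.

## III. Development of the Proposed Simulation

### A. A Network as a Linear Program

A ReLU network with input $z\in[0,1]^p$ and $q$ neurons is given by

$$\pi_i=\theta_i(z)+\sum_{j<i}B_{ij}a_j,\qquad a_i=\pi_i^+,\qquad f(z)=a_q,$$

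where the $\theta_i$ are affine. We call it *normalized* if $|\theta_i|\le4$, $\sum_j|B_{ij}|\le4$ and $0\le f\le1$. Smaller networks can be padded to $q$ neurons by copying the output.

To amplify the output, append neurons $\pi_i=4a_{i-1}$ for $q<i\le d$. By induction, $|\pi_i|\le8^i$ for all $i\le d$. Define

$$A=[\,I-B,\ -I\,],\qquad y^*=(a,\ a-\pi),\qquad y^0=(0,\ -\theta),$$

$$\gamma=(8^{-1},\dots,8^{-d},\ 8^{-1},\dots,8^{-d}).$$

Then $y^*\ge0$, $Ay^*=Ay^0=\theta$ and $\gamma^Ty^*\le d$. Let $y^\infty\in\mathbb R^{2d}$ have entries $4^{i-q}$ for $q<i\le d$ and zeros elsewhere. Then

$$\|y^*-f(z)y^\infty\|_1\le2\cdot8^q,\qquad\|y^\infty\|\ge64^q.\tag{5}$$

**Lemma 2**: *Every $y\ge0$ satisfies*

$$8^{-d}\|y-y^*\|_1\le3\gamma^T(y-y^*)+\|Ay-\theta\|_1.$$

Proof: Put $r=Ay-\theta$, $\tilde\pi_i=y_i-y_{d+i}$, $\mu_i=\min(y_i,y_{d+i})$ and $e_i=|\tilde\pi_i-\pi_i|$. Then $y_i=\tilde\pi_i^++\mu_i$ and $\tilde\pi_i=\theta_i+r_i+\sum_{j<i}B_{ij}y_j$. Hence

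$$e_i\le|r_i|+4\max_{j<i}(e_j+\mu_j).$$

By induction, $e_i+\mu_i\le\sum_{j\le i}4^{i-j}(|r_j|+\mu_j)$. With the notation $[v]=\sum_i8^{-i}|v_i|$, summation gives $[e]\le2[r]+[\mu]$.

Since $y_i+y_{d+i}=|\tilde\pi_i|+2\mu_i$, we have

$$\gamma^T(y-y^*)\ge2[\mu]-[e]\ge[\mu]-2[r].$$

Also $8^{-d}\|y-y^*\|_1\le[e]+2[\mu]\le3[\mu]+2[r]$. Combine these two bounds and use $8[r]\le\|r\|_1$. $\blacksquare$

### B. Many Separated Faces

Split the column indices into fixed sets $J_0,J_1,J_2$ with $|J_1|=d$ and $|J_2|=2d$. The columns in $J_2$ will carry the program. The other columns supply the places where it can be put.

**Lemma 3**: *There is an integer $k_0$, determined by $\Phi_{J_0}$, with $k_0\le k^*+\beta n+2$ w.h.p. Moreover, w.h.p. there are at least $e^{cn}$ pairs $(S,\lambda)$, with $S\subset J_0$ and $|S|=m-d$, that have the following properties.*

*(F1) $s=\Phi_S^T\lambda$ has entries $\pm1$, and $\|\lambda\|\le C\sqrt n$. Every $j$ in $O=(J_0\cup J_1)\setminus S$ satisfies $|\phi_j^T\lambda|\le1-n^{-2}$.*

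*(F2) $\sigma_{\min}(\Phi_S)\ge n^{-9}$.*

*(F3) There are $x_0,\bar x$ with $\Phi x_0=\Phi\bar x$. The vector $\bar x$ is supported on $S$, with $s_i\bar x_i\ge c$ there. The vector $x_0$ is supported on at most $k_0+5\beta n$ indices of $J_0\cup J_1$, and $\|x_0\|\le C\sqrt n$.*

*(F4) Associate with each pair the $(d+1)$-dimensional space $E=\{v:\Phi_S^Tv\in\mathbb Rs\}$. Every unit vector in one of these spaces has distance at least $c$ from each of the others.*

Proof: *Step 1: a signal on which BP fails with a margin.* Write $\phi_j=r_j\hat\phi_j$ with $\|\hat\phi_j\|=1$. Let $\hat\Phi$ have columns $\hat\phi_j$, $j\in J_0$. Define $k_0$ as the least size of a set $U_0$ for which some $v\in\ker\hat\Phi$ satisfies

$$\|v\|_1=n,\qquad\|v_{U_0}\|_1\ge(1/2+\beta/4)n.\tag{6}$$

Choose $U_0$ and $v$ as functions of $\hat\Phi$ alone.

To bound $k_0$, take a unit vector $v'\in\ker\Phi$ whose $k^*+1$ largest entries carry at least half of its $\ell_1$ norm. Adding the next $\lceil\beta n\rceil$ entries raises this share to at least $1/2+\beta/2$. Select $v'$ after a uniformly random relabelling of the columns, so that its entries are exchangeable. Then $\mathbb E\|v'_{J_1\cup J_2}\|^2=3d/n$.

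By Lemma 1(a) and (b), w.h.p. a change of Euclidean norm $o(1)$ turns $v'$ into a null vector supported on $J_0$. By Lemma 1(c), this change has $\ell_1$ norm $o(\|v'\|_1)$. Multiplying the entries by $r_j=1+o(1)$ and normalizing gives (6). Thus $k_0\le k^*+\beta n+2$.

*Step 2: the candidate faces.* Let $\rho=\min\{\beta,(\eta/6)^2\}$. Choose a constant $\beta'\in(0,\beta)$ so small that, with $l=\lfloor3\beta'n\rfloor$,

$$\binom{\lceil\rho n\rceil}{l}\Big(\frac m{|J_0|}\Big)^{\lceil\rho n\rceil-l}\le e^{-cn}.\tag{7}$$

This is possible because $\alpha<1$. Set $\Lambda=12/(\eta\sqrt{\beta'})$.

For each $U\subset J_0$ of size $\lceil\rho n\rceil$, form $\xi$ from $-v_{U_0}$ by increasing the magnitude of each entry in $U$ by $\Lambda$. Zero entries in $U$ become $+\Lambda$. By (6),

$$\|\xi+v\|_1\le\|\xi\|_1-\beta n/2.\tag{8}$$

Let $b_U=\hat\Phi\xi+\chi$, where $\chi\sim N(0,n^{-2}I)$ is independent of $\Phi$. W.h.p. $\|\chi\|\le1$. Let $\lambda$ maximize $b_U^T\lambda$ over

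$$Q=\{\lambda:\Phi_{J_1}^T\lambda=0,\ \|\Phi_{J_0}^T\lambda\|_\infty\le1\}.$$

By Lemma 1(b), $Q$ lies in the ball of radius $\sqrt n/\eta$. Almost surely the maximizer is unique, and its set $S\subset J_0$ of tight constraints has $m-d$ elements. By duality, $b_U=\Phi\tilde x$ for a vector $\tilde x$ supported on $S\cup J_1$, with $s_i\tilde x_i\ge0$ on $S$ and $\|\tilde x_S\|_1=b_U^T\lambda\le Cn$.

Steps 3–6 show that this pair satisfies (F1)–(F3) and $|U\setminus S|\le\beta'n$ with probability $1-o(1)$, uniformly in $U$.

*Step 3: property (F1).* For $j\in J_0$, let $\lambda^{(j)}$ be the maximizer after constraint $j$ is deleted. It is almost surely unique, and it equals $\lambda$ if $j\notin S$. The number $\hat\phi_j^T\lambda^{(j)}$ is independent of $r_j$, and the density of $\log r_j$ is at most $C\sqrt n$. Hence

$$\Pr\{1-n^{-2}<r_j|\hat\phi_j^T\lambda^{(j)}|\le1\}\le Cn^{-3/2}.$$

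A union bound proves (F1).

*Step 4: property (F2).* Condition on a matrix satisfying Lemma 1, and let $H$ be the support function of $Q$. It is $C\sqrt n$-Lipschitz. Gaussian integration by parts bounds the second directional derivatives of $\mathbb EH(\cdot+\chi)$ by $Cn^{3/2}$.

The function $\psi(w)=H(b_U+w)-H(b_U)-\lambda^Tw$ is convex and nonnegative. For $t=n^{-6}$ and the coordinate vectors $\mathbf e_i$,

$$\mathbb E\sum_{i=1}^m\big(\psi(t\mathbf e_i)+\psi(-t\mathbf e_i)\big)\le Cn^{5/2}t^2.$$

Thus w.h.p. $\psi\le n^3t^2$ on the convex hull of these points, which contains the ball of radius $t/\sqrt n$. The subgradients of $\psi$ on the ball of half that radius then have norm at most $2n^{-5/2}$. So for $\|w\|\le n^{-7}$, every maximizer for $b_U+w$ lies within $2n^{-5/2}$ of $\lambda$.

By (F1), every other vertex of $Q$ has distance at least $n^{-2}/2$ from $\lambda$. Hence $\lambda$ remains optimal. Now suppose $\|\Phi_Sy\|\le n^{-7}$ and take $w=\pm\Phi_Sy$. The unique multipliers $\tilde x_S\pm y$ must respect the signs $s$, so $\|y\|\le\|\tilde x_S\|_1\le Cn$. This proves (F2).

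*Step 5: $S$ contains most of $U$.* Put $x^U_j=\xi_j/r_j$ and $h=\tilde x-x^U$, so that $\Phi h=\chi$. Since $\hat\Phi v=0$, (8) gives

$$\|\tilde x_S\|_1=\lambda^T\hat\Phi(\xi+v)+\lambda^T\chi\le\|x^U\|_1-\beta n/3.\tag{9}$$

Hence $\|h\|\ge\beta\sqrt n/3$, and Lemma 1(c) applies to $h$. The triangle inequality and (9) also give $\|h_{J_0\setminus U}\|_1\le\|h_U\|_1+3n$. Therefore

$$\eta\sqrt n\|h\|\le\|h\|_1\le2\|h_{U\cup J_1}\|_1+3n\le3\sqrt{\rho n}\,\|h\|+3n,$$

so $\|h\|\le6\sqrt n/\eta$. On $U\setminus S$ we have $|h_i|\ge\Lambda/2$. It follows that $|U\setminus S|\le\beta'n$.

*Step 6: property (F3).* Let $c_1=\eta\beta/3$ and $T=\{i:|h_i|\ge c_1\}$. By Lemma 1(c), $|T|\ge m-\beta n$. Add at most $2\beta n+1$ indices to get $T'\subset J_0\cup J_1$ with $|T'|\ge m+\beta n$.

For a constant $c_2>0$, Lemma 1(b) provides $h'$ supported on $T'$ with

$$\Phi h'=\chi+c_2\Phi_Ss,\qquad\|h'\|\le(1+Cc_2\sqrt n)/\eta.$$

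Choose $c_2$ so small that at most $\beta n$ entries have $|h_i'|>c_1$. Extend $s$ by zero. Then $h''=h+c_2s-h'$ lies in $\ker\Phi$. Set

$$\bar x_i=s_i\max\{s_ih_i'',c_2\}\ \ (i\in S),\qquad\bar x_{S^c}=0,\qquad x_0=\bar x-h''.$$

Only the sparsity of $x_0$ remains to be checked. Consider an index $i$ outside

$$U_0\cup U\cup J_1\cup(T'\setminus T)\cup\{i:|h_i'|>c_1\}.$$

This set has at most $k_0+5\beta n$ elements. If $i\notin S$, then $h_i=h_i'=0$. If $i\in S$, then $s_ih_i=|h_i|\ge|h_i'|$, so $s_ih_i''\ge c_2$. In both cases $x_{0,i}=0$.

*Step 7: separation.* By Markov's inequality, w.h.p. at least half of the sets $U$ pass Steps 3–6. Among their pairs, choose a maximal family in which $|S\cup S'|\ge m+\beta'n$ for distinct members.

By maximality, every passing $U$ satisfies $|U\setminus S'|\le2\beta'n+d\le l$ for some member $S'$. By (7), one member accounts for at most a fraction $e^{-cn}$ of all sets $U$. So the family has at least $e^{cn}/2$ members.

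Finally, take two members and vectors $w,w'$ with $\|w\|=1$, $\Phi_S^Tw\in\mathbb Rs$ and $\Phi_{S'}^Tw'\in\mathbb Rs'$. Then $\Phi_{S\cup S'}^Tw$ is within $C\|w-w'\|$ of the span of $s$ and $s'_{S'\setminus S}$, both extended by zero. Lemma 1(b), with $\beta'$ in place of $\beta$, proves (F4). $\blacksquare$

### C. Selecting a Face

Separated subspaces can still be strongly correlated, so a direct second moment argument is not enough. We first pass to a large subfamily whose members are nearly orthogonal once a common part is removed.

**Lemma 4**: *Fix $c,C>0$ and put $D=d+1$. Let $F_\nu$ be at least $e^{cn}$ matrices of size $m\times D$ with orthonormal columns, whose ranges are separated as in (F4). Let $Y_\nu\in\mathbb R^{D\times2d}$ satisfy $\|Y_\nu\|_F\le Cd$. If $\Gamma$ is an $m\times2d$ standard Gaussian matrix, then w.h.p. some $\nu$ satisfies*

$$\|F_\nu^T\Gamma-Y_\nu\|_F\le2^{-21d}.\tag{10}$$

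*The probability bound is uniform over these families.*

Proof: Put $\kappa=cn/(2D)$, which is of order $d^6$. Choose a nonempty index set $\mathcal H$ and an $m\times D$ matrix $Z$ that maximize

$$\log|\mathcal H|-\kappa\max_{\nu\in\mathcal H}\|F_\nu-Z\|_F^2.$$

Comparison with the full family and $Z=0$ gives $|\mathcal H|\ge e^{cn/2}$. For $\|X\|_F\le1$ and $t>0$, we claim that

$$\big|\{\nu\in\mathcal H:\langle F_\nu-Z,X\rangle\ge t\}\big|\le e^{-\kappa t^2}|\mathcal H|.\tag{11}$$

Indeed, on this subset, replacing $Z$ by $Z+tX$ lowers every squared distance by at least $t^2$. So (11) follows from maximality.

Let $\Pi$ project onto the orthogonal complement of the range of $Z$. If $\sigma_{\min}(\Pi F_\nu)<c/4$, the range of $F_\nu$ contains a unit vector $v_\nu$ with $\|\Pi v_\nu\|<c/4$. The points $(I-\Pi)v_\nu$ are $c/2$-separated in a unit ball of dimension at most $D$. So there are at most $(1+4/c)^D\le|\mathcal H|/2$ such indices. Discard them and call the remaining set $\mathcal H'$.

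For $\nu,\nu'\in\mathcal H'$, define

$$G_\nu=\Pi F_\nu(F_\nu^T\Pi F_\nu)^{-1/2},\qquad\varrho_{\nu\nu'}=\|G_\nu^TG_{\nu'}\|\le16c^{-2}\|F_\nu^T\Pi F_{\nu'}\|.$$

Because $\Pi Z=0$,

$$y^TF_\nu^T\Pi F_{\nu'}y'=\langle F_{\nu'}-Z,\ \Pi F_\nu yy'^T\rangle.$$

Apply (11) with $y,y'$ in a $1/4$-net of the unit sphere having at most $9^D$ points. For each $\nu$, the fraction of $\nu'\in\mathcal H'$ with $\varrho_{\nu\nu'}\ge t$ is then at most

$$2\cdot81^D\exp(-c'd^6t^2).\tag{12}$$

Here and below, $c'$ and $C'$ depend only on $c$ and $C$.

Condition on $(I-\Pi)\Gamma$, whose Frobenius norm is at most $2d$ w.h.p. Each $G_\nu^T\Gamma$ remains standard Gaussian in dimension $2dD$. The event $\mathcal A_\nu$ in (10) asks it to lie in an ellipsoid. This ellipsoid contains a ball of radius $2^{-21d}$ and lies within distance $C'd$ of the origin. Hence $p_\nu=\Pr(\mathcal A_\nu)\ge e^{-C'd^3}$.

Write $\varrho=\varrho_{\nu\nu'}$. The joint covariance of $G_\nu^T\Gamma$ and $G_{\nu'}^T\Gamma$ has norm at most $1+\varrho$ and determinant at least $(1-\varrho^2)^{2dD}$. For $\varrho\le1/2$, comparing densities on the two ellipsoids gives

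$$\frac{\Pr(\mathcal A_\nu\cap\mathcal A_{\nu'})}{p_\nu p_{\nu'}}\le e^{C'd^2\varrho}.$$

The ratio is also at most $1/p_\nu$. It is therefore at most $e^{2C'd^3\varrho}$ for all pairs, including $\nu=\nu'$.

Pairs with $\varrho<d^{-9/4}$ have ratio at most $1+o(1)$. By (12), pairs with $2^j\le d^{9/4}\varrho<2^{j+1}$ contribute at most

$$2\cdot81^D\exp\big(-c'4^jd^{3/2}+C'2^{j+2}d^{3/4}\big)$$

to the average ratio. The sum over $j\ge0$ is $o(1)$. Thus $|\mathcal H'|^{-1}\sum_\nu\mathbf 1_{\mathcal A_\nu}/p_\nu$ has mean $1$ and variance $o(1)$, so it is positive w.h.p. $\blacksquare$

### D. The Simulation Theorem

**Theorem 1**: *Let $\Phi$ be Gaussian with $m/n\to\alpha\in(0,1)$, and fix $\delta>0$. There is $c_0=c_0(\alpha,\delta)>0$ with the following property. For each $n$, prescribe a normalized ReLU network $f:[0,1]^p\to[0,1]$ with at most $q=\lfloor n^{1/7}\rfloor$ neurons, independently of $\Phi$. Then w.h.p. there are an affine map $x_0:[0,1]^p\to\mathcal S_{k^*+\delta n}$ and vectors $\bar x,\omega$, with $\|\omega\|=c_0\sqrt n$, such that for all $z,z'$,*

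$$\big\|\hat x(\Phi x_0(z))-\bar x-f(z)\,\omega\big\|\le4^{-q},\qquad\|x_0(z)-x_0(z')\|\le4^{-q}.\tag{13}$$

Proof: *Step 1: locating the program.* Properties (F1)–(F4) do not involve $\Psi=\Phi_{J_2}$. Condition on the other columns, assuming that they admit the family of Lemma 3 and form a matrix of norm at most $C$. Then $\Gamma=\sqrt m\,\Psi$ is still standard Gaussian.

For each pair $(S,\lambda)$, let $V$ have as columns an orthonormal basis of $\ker\Phi_S^T$, and put $\lambda^\circ=(I-VV^T)\lambda$. Since $\Phi_S^T\lambda^\circ=s$, we have $c\sqrt n\le\|\lambda^\circ\|\le C\sqrt n$. The matrix $F=[V,\lambda^\circ/\|\lambda^\circ\|]$ has range $E$.

Choose the target $Y$ with first $d$ rows $A$ and last row

$$\big(\sqrt m\,(\mathbf 1-n^{-4}\gamma)^T-\lambda^TVA\big)/\|\lambda^\circ\|.$$

Then $\|Y\|_F\le C\sqrt d$. By Lemma 4, w.h.p. one pair satisfies

$$\sqrt m\,V^T\Psi=\tilde A,\qquad\Psi^T\lambda=\mathbf 1-n^{-4}\tilde\gamma,\tag{14}$$

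where $\|\tilde A-A\|$ and $\|\tilde\gamma-\gamma\|$ are at most $\zeta=2^{-20d}$. Fix this pair. It does not depend on $z$.

*Step 2: the reduced problem.* For $y\in\mathbb R^{2d}$ and $w\in\mathbb R^O$, minimize

$$R(y,w)=n^4\big(\|y\|_1-\lambda^T\Psi y+\|w\|_1-\lambda^T\Phi_Ow\big)$$

subject to

$$\tilde A(y-y^0)+\sqrt m\,V^T\Phi_Ow=0.\tag{15}$$

Put $\mu=\|y^-\|_1+\|w\|_1$. By (F1) and (14),

$$R(y,w)\ge\tilde\gamma^Ty^++n^2\mu,\tag{16}$$

with equality if $\mu=0$. All entries of $\tilde\gamma$ are at least $8^{-d}/2$, so a minimizer exists.

To bound the minimum, let $\bar a_i=8^i$ and $\bar y=(\bar a,(I-B)\bar a)$. Then $A\bar y=0$, $\bar y\ge\mathbf 1$ and $\|\bar y\|_1\le C8^d$. The point $y=y^*+\sqrt\zeta\,\bar y$, $w=0$ violates (15) by at most $C8^d\zeta$. The last $d$ columns of $\tilde A$ are within $\zeta$ of $-I$. So a change of $\ell_1$ norm at most $\sqrt\zeta$ in the last $d$ entries restores (15) and keeps $y\ge0$. Hence

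$$\min R\le\gamma^Ty^*+C8^d\sqrt\zeta\le d+1.$$

At a minimizer, (16) now gives $\|y\|_1\le Cd8^d$ and

$$\gamma^T(y^+-y^*)\le C8^d\sqrt\zeta-n^2\mu.$$

The columns of $A$ and of $\sqrt m\,V^T\Phi_O$ have $\ell_1$ norm at most $n$. Thus (15) gives $\|Ay^+-\theta\|_1\le\sqrt\zeta+n\mu$. Applying Lemma 2 to $y^+$ yields

$$\|y-y^*\|_1+\|w\|_1\le C\,64^d\sqrt\zeta\le1.\tag{17}$$

*Step 3: lifting to BP.* Define $\xi(z)\in\mathbb R^n$ to equal $y$ on $J_2$, $w$ on $O$, and

$$\Phi_S^\dagger\big(\Psi(y^0-y)-\Phi_Ow\big)$$

on $S$. By (15), the vector in parentheses lies in the range of $\Phi_S$. Hence $\Phi\xi(z)=\Psi y^0$.

Let $\Omega$ equal $y^\infty$ on $J_2$, zero on $O$, and $-\Phi_S^\dagger\Psi y^\infty$ on $S$. By (5), (17) and (F2),

$$\|\xi(z)-f(z)\Omega\|\le Cn^98^q,\qquad\|\Omega\|\ge64^q.$$

Set $\tau=c_3\sqrt n/\|\Omega\|$ and $\omega=\tau\Omega$, with a constant $c_3\le1$ chosen below. Then

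$$\|\tau\xi(z)-f(z)\omega\|\le4^{-q}.\tag{18}$$

Take $x_0,\bar x$ from (F3), so that $s_i\bar x_i\ge c_2$ on $S$. Choose $c_3$ so small that at most $\beta n$ entries have $|\omega_i|>c_2/2$. At each such index in $S$, add $s_i|\omega_i|$ to both $x_0$ and $\bar x$. This preserves $\Phi x_0=\Phi\bar x$. By (18), $\bar x+\tau\xi(z)$ now has signs $s$ on $S$ for every $z$.

Let $x_0(z)$ be $x_0$ with the vector $\tau y^0(z)$ placed on $J_2$, and let $b=\Phi x_0(z)$. Suppose $\Phi x=b$. Applying $V^T$ shows that $(x_{J_2},x_O)/\tau$ satisfies (15). Moreover,

$$\|x\|_1-\lambda^Tb=\sum_{i\in S}(|x_i|-s_ix_i)+\tau n^{-4}R(x_{J_2}/\tau,x_O/\tau).$$

The right side is at least $\tau n^{-4}\min R$, and the feasible point $\bar x+\tau\xi(z)$ attains this value. So this point is $\hat x(b)$, and (18) gives the first bound in (13). The second follows from $\|\tau y^0\|\le4\sqrt{qn}\,64^{-q}$.

The map $x_0(z)$ is affine. Its values have at most $k_0+6\beta n+d\le k^*+\delta n$ nonzero entries and norm at most $C\sqrt n$, where $C\ge1$. Since BP is homogeneous, dividing all vectors by $C$ completes the proof. $\blacksquare$

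## IV. Convergence Time Analysis

### A. Below the Recovery Limit

The next result combines (3) with the sharpness that the null space property provides, as in [8].

**Theorem 2**: *In the Gaussian setting of Theorem 1, w.h.p. the network (2) satisfies*

$$\|x(t)-x_0\|\le C\sqrt{n/t}$$

*for all $t>0$ and all inputs $b=\Phi x_0$ with $x_0\in\mathcal S_{k^*-\delta n}$. For each fixed $\varepsilon>0$, a thresholding solver with $O(1)$ layers and $O(n)$ nodes has accuracy $\varepsilon$ on this set.*

Proof: Let $v\in\ker\Phi$. The support of $x_0$ carries at most a fraction $(1-\delta)/2$ of $\|v\|_1$. Otherwise, adding the $\lceil\delta n\rceil$ largest remaining entries would violate the null space property of order $k^*$. Thus $\|x_0+v\|_1-\|x_0\|_1\ge\delta\|v\|_1$. Lemma 1(b) and (c) now give, for every $x$,

$$c\sqrt n\,\|x-x_0\|\le\|x\|_1-\|x_0\|_1+C\sqrt n\,\|\Phi x-b\|.\tag{19}$$

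Write $w=(u,\lambda)$. There is an equilibrium $w^*=(x_0-\Phi^T\lambda^*,\lambda^*)$ with $-\Phi^T\lambda^*\in\partial\|x_0\|_1$, and $\|w^*\|\le C\sqrt n$ by Lemma 1(b). Comparing with $w^*$ in (3) gives $\|w(t)\|\le C\sqrt n$ and $\int_0^\infty\|M\|^2\,dt\le Cn$.

Next apply (3) to $w(t+h)$ and $w(t)$, divide by $h^2$, and let $h\to0$. This shows that $\|\dot w\|$ is nonincreasing and, by Fatou's lemma, that $\int_0^\infty\|\dot M\|^2\,dt\le\|b\|^2/2$.

Almost everywhere, $\Phi^T\dot\lambda=-\dot M-\dot g$ and $\|\dot g\|\le\|M\|$. Hence $\int_0^\infty\|\dot w\|^2\,dt\le Cn$. It follows that $\|\dot w\|$, $\|M\|$ and $\|N\|$ are at most $C\sqrt{n/t}$. Finally,

$$\|x\|_1-\|x_0\|_1\le g^T(x-x_0)=-M^T(x-x_0)-\lambda^TN\le Cn/\sqrt t,$$

and (19) proves the first claim.

The vector field in (2) is $C$-Lipschitz. On $[0,t]$, the Euler scheme with step $h$ therefore has error at most $Che^{Ct}\sqrt n$. Choose $t$ and then $h$ in terms of $\varepsilon$. Each Euler step is one layer of $n$ soft thresholds. $\blacksquare$

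### B. Above the Recovery Limit

**Theorem 3**: *In the Gaussian setting of Theorem 1, put $\varepsilon_0=c_0/4$. W.h.p. every solver with accuracy $\varepsilon_0$ on $\mathcal S_{k^*+\delta n}$ obeys the applicable bound below.*

*(a) If it is the network (2), read at time $t$, then $t\ge2^{n^{1/7}}$.*

*(b) If it is a thresholding solver, then $L\log_2(2W+1)\ge n^{1/7}/3$.*

*(c) If it is an arithmetic solver, then $(L+1)^2\log_2(2W+2)\ge n^{1/7}/3$.*

Proof: Let $r=\lfloor(q-1)/2\rfloor$, and let $f$ be the $r$-fold iterate of

$$z\mapsto|2z-1|=(2z-1)^++(1-2z)^+$$

on $[0,1]$. This is a normalized network with $2r+1$ neurons. Its values at the grid points $j/2^r$ alternate between $1$ and $0$.

Apply Theorem 1. Let $X(z)$ be the output of the solver on $b(z)=\Phi x_0(z)$. By (13), the readout

$$\varphi(z)=\omega^T(X(z)-\bar x)/\|\omega\|^2\tag{20}$$

is within $1/3$ of $f(z)$. So $\varphi-1/2$ alternates in sign on the grid.

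(a) By (3), two trajectories from rest satisfy $\|\Delta x(t)\|\le t\|\Delta b\|$. For adjacent grid points, $\|\Delta b\|\le C4^{-q}$, while the outputs differ by at least $c_0\sqrt n/3$. The bound follows.

(b) Consider an interval on which all earlier nodes are affine in $z$. The next layer splits it into at most $2W+1$ intervals with the same property. So $\varphi$ has at most $(2W+1)^L$ affine pieces. Each piece contains at most two grid points, which gives $(2W+1)^L\ge2^{r-1}$.

(c) By induction, after $l$ layers the nodes are piecewise rational in $z$, of degree at most $D_l=(2W+2)^l$. On each piece, the argument of a new node has degree at most $(W+1)D_l$. Unless it is constant, it meets each of the two breakpoints at most that many times. Each piece therefore splits into at most $1+4W(W+1)D_l\le(2W+2)^{l+2}$ pieces.

A final piece contains at most $(W+1)D_L+1\le(2W+2)^{L+1}$ grid points. Multiplying these bounds gives $2^r\le(2W+2)^{(L+1)^2}$. $\blacksquare$

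Nonsingular linear systems can be solved by polynomial-size arithmetic circuits of depth $O(\log^2n)$ [22]. So part (c) also covers methods that alternate such solves with entrywise rational and threshold operations. They need $n^{1/14-o(1)}$ rounds.

The same example has a geometric consequence. For the convex hull of independent Gaussian points, a plane chosen in advance gives a section with polynomially many edges on average [13]. A plane chosen after seeing the points can behave very differently.

**Corollary 1**: *In the same setting, w.h.p. the polytope $\operatorname{conv}\{\pm\phi_1,\dots,\pm\phi_n\}$ has a central planar section with at least $2^{n^{1/7}/3}$ edges.*

Proof: The map $\hat x$ is linear on the cone over each facet. Hence no such cone contains three consecutive points $b(j/2^r)$. The vectors $b(0)$ and $b(1)$ therefore span a plane, and its section has at least $2^{r-1}$ edges. $\blacksquare$

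Digital circuits can read individual bits, so counting oscillations does not limit their depth. For them, Theorem 1 gives a conditional bound.

**Corollary 2**: *Suppose that for some constant $K$ and all large $n$, the following holds with probability at least $1/2$ over the Gaussian matrix $\Phi$. Some Boolean circuit of size at most $n^K$ and depth at most $\log^Kn$ has accuracy $\varepsilon_0$ on $\mathcal S_{k^*+\delta n}$ whenever each entry of $b$ is supplied rounded up or down to a multiple of $2^{-n^2}$. Then P is contained in nonuniform NC.*

Proof: On inputs $z\in\{0,1\}^p$, a problem in P has a circuit of $p^{O(1)}$ NOR gates. Each gate is a neuron $(1-a_j-a_l)^+$, so the circuit is a normalized network. Choose $n=p^{O(1)}$ so that it has at most $q$ neurons. For large $p$, some matrix satisfies both the hypothesis and the conclusion of Theorem 1.

Hardwire polynomially many bits of the coefficients of the affine map $b(z)$ and of the readout (20). Computing a rounding of $b(z)$, and comparing the readout with $1/2$, take polynomial size and logarithmic depth. Placing the assumed circuit between these two steps decides the problem. $\blacksquare$

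## V. Conclusion

For Gaussian matrices with $m$ proportional to $n$, worst-case real-time solution of BP is possible up to the recovery limit and impossible beyond it, apart from a window of width $2\delta n$ for any fixed $\delta>0$. Below the limit, the improved LPNN-LCA network already reaches a fixed accuracy in constant time. Above it, the BP solution map simulates general sequential computations, and polynomial-size feedforward solvers need polynomial depth whatever their weights.

The lower bounds are asymptotic and concern the minimizer of (1). They do not concern its optimal value, or recovery by other decoders. The hard signals depend on $\Phi$ and are exponentially sensitive to perturbation, so typical signals may still be solved quickly. We have not optimized the exponent $1/7$. The proof uses the continuous distribution of the columns, and the case of the $\pm1$ matrices used in the experiments of [1] remains open.
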